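# Randomized Smoothing Is a Universal Certified Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

The known limits of randomized smoothing concern certificates that see little of the base classifier. Can a defense do better by reading the weights, or by training a new model?

Assuming indistinguishability obfuscation and the nonuniform Exponential Time Hypothesis, we show that in the worst case it essentially cannot. (1) Take any additive threat model, not necessarily given by a norm. An efficient white-box defense for a large enough constant number of copies of it can be replaced by a vote over polynomially many noise vectors, which protects against *the same perturbations*. (2) In $\ell_p^d$, the largest fraction of the true robust radius that efficient defenses can always certify is $\Theta((\log d/d)^{\max(1/2,1/p)})$, and smoothing attains it. (3) For every efficiently computable norm, Gaussian smoothing with the best covariance is within a factor $O(\log^{9/2}d)$ of every efficient defense. Obfuscation is not needed when the certified classifier depends only on the function that the base classifier computes.

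## 1 Introduction

Randomized smoothing certifies a prediction by evaluating a base classifier on noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). Yang et al. (2020) developed its theory for general norms. They proved that a certificate based on the top class probability cannot pass $\ell_\infty$ radius $O(d^{-1/2})$, and asked whether more information about the base classifier would remove the barrier.

We give the defense *all* the information. It receives the code of a classifier that is truly robust at an input. It may then certify any classifier it likes, provided that it returns the same label there. We ask how large a radius it can guarantee in polynomial time.

1. We prove that every such defense can be simulated by additive noise (Theorem 4.1). The theorem uses no geometry, so it also covers sparse attacks, patches and unions of norms.
2. We show that unlimited training does not help, even if one asks for only 60% certified accuracy on a known data distribution (Proposition 4.3).
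3. We determine the optimal radius up to constants for each $\ell_p$, and up to logarithms for every efficiently computable norm (Theorems 5.1 and 5.2). See Table 1.

| Norm | Best radius of any efficient defense | Smoothing distribution |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $\Theta((\log d/d)^{1/p})$ | $\propto\exp(-\Vert z/a\Vert_p^p)$ |
| $\ell_p$, $2<p<\infty$ | $\Theta(\sqrt{\log d/d})$ | Gaussian |
| $\ell_\infty$ | $\Theta(\sqrt{\log d/d})$ | i.i.d. squared tent |
| General | between $\Omega(1/\Gamma)$ and $O(\log^{9/2}d/\Gamma)$ | anisotropic Gaussian |

*Table 1. Certifiable radius when the true robust radius is 1. The invariant $\Gamma$ is defined in Eq. (2).*

## 2 Related Works

**No-go theorems for smoothing.** Besides Yang et al. (2020), dimension barriers were proved by Blum et al. (2020), Kumar et al. (2020) and Hayes (2020). Dvijotham et al. (2020) and Ettedgui et al. (2022) improve certificates by gathering more statistics. Kornowski and Shamir (2021) show that randomized smoothing is nearly optimal among *black-box* methods for smoothing Lipschitz functions on Euclidean space. None of these results constrains a defense that reads the network.

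**Hardness of robustness.** Verifying a given network is intractable (Katz et al., 2017). Closest to our work, Goldwasser et al. (2022) plant undetectable backdoors and deduce that the robustness of a given classifier cannot be certified efficiently. Kalavasis et al. (2024) hide backdoors using obfuscation. Such results leave the defender free to *change* the classifier, and Goldwasser et al. analyze smoothing as a remedy of this kind. We bound all such remedies. Degwekar et al. (2019) give tasks with no efficient robust classifier, whereas our defender is handed one.

**Techniques.** Our minimax step resembles the hard-core lemma of Impagliazzo (1995). Creating a gap by list-decoding a witness goes back to Umans (1999). We use obfuscation as Garg et al. (2013) do to obtain witness encryption. The invariant $\Gamma$ is essentially the factorization constant of Dadush et al. (2018), and Appendix D follows their strategy for comparing it with volumes.

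## 3 Certified Defenses

Inputs are vectors of $d$ machine words. They form the group $G=\mathbb Z_Q^d$, where $Q=2^b$, and have $n=bd$ bits. A *base classifier* is a Boolean circuit $f:G\to\{0,1\}$, for instance a finite-precision network.

A *threat model* is a pair $(K,B)$ of subsets of $G$ containing $0$, with $B=-B$. Here $K$ is the robustness that $f$ has, and $B$ is the robustness to be certified.

**Definition 3.1.** A *defense* for $(K,B)$ is a randomized circuit $D(f,x)\in\{0,1,\bot\}$ with the following properties.

1. **(Completeness)** If $f\equiv c$ on $x+K$, then $\Pr[D(f,x)=c]\ge0.9$.
2. **(Soundness)** For all $f$, $x$ and $v\in B$,
$$\min\big(\Pr[D(f,x)=0],\ \Pr[D(f,x+v)=1]\big)\le0.1.$$

The model has *degree $k$ above $s$* if, for every $S\ge s$, it has a defense of size at most $S^k$ for base classifiers of size at most $S$. A defense is *extensional* if soundness still holds when the two calls receive different circuits for the same function.

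Soundness says that an attacker may force an abstention but cannot obtain a conflicting certificate. It follows from the usual guarantee that the output $c$ certifies $g\equiv c$ on $x+B$ for some classifier $g$. If $g$ is determined by the function $f$, as any smoothing of $f$ by a fixed scheme is, then the defense is extensional, however the certificate is computed.

**Smoothing as a defense.** A list $H\subseteq K$ of noise vectors gives a *unanimous vote*: output $c$ if $f\equiv c$ on $x+H$, and abstain otherwise. This rule is complete. Call $H$ *$s$-sound for $B$* if the rule is sound for all $f$ of size at most $s$. For a distribution $q$, define the *overlap*
$$\tau_s(q,B)=\min_{f,x,v}\Big(\Pr_{e\sim q}[f(x+e)=1]+\Pr_{e\sim q}[f(x+v+e)=0]\Big),\tag{1}$$
where $f$ has size at most $s$, $x\in G$ and $v\in B$. Without the size bound, this is one minus the largest total variation distance between $q$ and its shifts by $B$.

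**Norms.** A *tractable pair* consists of two norms on $\mathbb R^d$ for each $d$, with unit balls $\mathcal K$ and $\mathcal B$. Both are within a factor $2^{\mathrm{poly}(d)}$ of the Euclidean norm. Moreover, $\|\cdot\|_{\mathcal K}$ can be evaluated by circuits of size polynomial in the input length and the number of bits of precision.

We read words as signed fixed-point numbers with $b/2$ fractional bits, where $b$ is a large enough polynomial in $d$. Let $K$ and $B$ be the grid points of $\mathcal K$ and $\varepsilon\mathcal B$. The radius $\varepsilon=\varepsilon(d)$ is *efficiently certifiable* if, for some constant $k$ and polynomial $s$, this model has degree $k$ above $s(d)$ for all large $d$. We require nothing at inputs *near overflow*, meaning those with a coordinate in the outermost $d^{-2}$ fraction of its range.

**Assumptions.** Some assumption is necessary, since a SAT oracle can test robustness directly. Theorem 4.1 and its consequences use the following two.

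- **(ETH)** There is $\eta_0>0$ such that, for all large $\lambda$, 3SAT on $\lambda$ variables needs circuits of size $2^{\eta_0\lambda}$. This is the nonuniform form of the hypothesis of Impagliazzo and Paturi (2001).
- **(iO)** A randomized polynomial-time algorithm $\mathcal O$ maps each circuit to an equivalent circuit, with the following property. For each constant $a$, all large $\kappa$, and all equivalent circuits $P,P'$ of size $\kappa$, no circuit of size $\kappa^a$ distinguishes $\mathcal O(P)$ from $\mathcal O(P')$ with advantage $0.1$. See Jain et al. (2021) for a construction from standard assumptions.

For extensional defenses, ETH alone suffices.

## 4 Universality of Smoothing

Write $(K^m,B^m)$ for the threat model on $m$-tuples of inputs, such as $m$ tiles of an image, each perturbed separately.

**Theorem 4.1.** *There is an integer $C_0$ such that the following holds for all integers $k\ge1$ and $m\ge C_0k$, and all $s\ge s_0(k,m)$. Let $(K,B)$ be a threat model with $n\le s$, in which membership in $K$ has a circuit of size $s$. If $(K^m,B^m)$ has degree $k$ above $s$, then:*

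*(a) some distribution $q$ on $K+B$ has $\tau_s(q,B)\ge s^{-2m}$;*

*(b) some list $H\subseteq(K+B)^m$ of length $s^{O_m(1)}$ is $s$-sound for $B^m$.*

Thus a nonadaptive black-box vote protects against exactly the perturbations that the white-box defense did. The only change is that the base classifier must be robust on $K+B$ instead of $K$. When $K$ and $B$ are balls of one norm, its required radius grows from $1$ to $1+\varepsilon$.

*Proof Sketch.* If no noise has large overlap, duality gives many pairs of a shift and a test, such that each noise vector makes only a few tests err. We encode the solution of a formula as one pair for each tile. The shifts carry a point $x$ to a nearby point $y$, and a majority of the tests assigns each input to $x$ or to $y$.

The side that loses this vote sees many erring tests, so it can decode the solution. Hence the same classifier can be programmed from $x$ alone or from $y$ alone, without knowing the solution. If the formula has no solution, the two programs are truly robust, with opposite labels. A defense must therefore certify both points when there is no solution, and cannot when there is one. Appendix A gives the full proof. ∎

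Many common norms already split into tiles.

**Corollary 4.2.** *Let $\mathcal K=\mathcal B$ be tractable, and let $\varepsilon\le1$ be efficiently certifiable with degree $k$. Suppose that for some constant $m\ge C_0k$, the coordinates split into $m$ equal blocks with*
$$\max_j\|z_j\|_\circ\le\|z\|\le\sum_j\|z_j\|_\circ$$
*for some norm $\|\cdot\|_\circ$. Then for every polynomial $s$, some polynomially long list of vectors of norm at most $3m$ is $s(d)$-sound at radius $\varepsilon/m$.*

So smoothing is optimal up to a constant factor for these norms. Subject to divisibility by $m$, they include all tractable symmetric norms and unitarily invariant matrix norms.

Definition 3.1 asks one algorithm to handle every network and every robust input. The next result shows that a much weaker requirement leads to the same radii.

**Proposition 4.3.** *Fix a tractable pair, a radius $\varepsilon\le2^{\mathrm{poly}(d)}$ and a constant $k$. Allow words with any number of additional high-order bits. Consider any classifier $F$ of size $S$, and any data distribution with equally likely labels on which $F$ has robust accuracy 100% against $\mathcal K$. Suppose that there always exists a randomized circuit $C(x)$ of size $S^k$ that is sound at radius $\varepsilon$ and outputs the correct label with probability at least $0.6$. Then $\varepsilon$ is efficiently certifiable.*

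Here $C$ may depend arbitrarily on $F$ and on the distribution. A constant classifier already achieves $0.5$.

## 5 Optimal Robust Radii

### 5.1 $\ell_p$ Adversary

**Theorem 5.1.** *Fix $p\in[1,\infty]$, let $\mathcal K=\mathcal B$ be the $\ell_p$ ball, and put*
$$\varepsilon_p(d)=(\log d/d)^{\max(1/2,1/p)}.$$
*Every efficiently certifiable radius is $O(\varepsilon_p)$. Conversely, randomized smoothing with $O(d)$ samples certifies radius $\Omega(\varepsilon_p)$.*

At this precision the shape of the noise matters. With polynomially many samples, isotropic Gaussian noise that fits in the unit ball reaches only $O(d^{-1/2})$ in $\ell_\infty$. In $\ell_1$, the uniform distribution on a cube, which Yang et al. show is optimal for confidence near $1/2$, reaches only $O(1/d)$.

### 5.2 General Adversary

Let $Z$ be a standard Gaussian vector and define
$$\Gamma=\min_{T\in GL_d}\ \mathbb E\|TZ\|_{\mathcal K}\cdot\max_{v\in\mathcal B}\|T^{-1}v\|_2.\tag{2}$$
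The minimum exists by scale invariance and compactness.

**Theorem 5.2.** *For every tractable pair, Gaussian smoothing with $O(1)$ samples certifies radius $\Omega(1/\Gamma)$. Every efficiently certifiable radius is $O(\log^{9/2}d/\Gamma)$.*

In both theorems, the positive result is an ordinary certificate for the majority-vote smoothed classifier. The constants in the upper bounds depend on the degree of the defense and on the polynomials of Section 3.

**Discussion.** Yang et al. assume only that distant points stay distinguishable, but they restrict the certificate. We ask the defense to preserve robust predictions, and we restrict only its size. For $\ell_\infty$ the conclusion is:

> *Full access to the base classifier raises the $d^{-1/2}$ barrier by a factor of order $\sqrt{\log d}$, and additive noise already achieves that factor.*

These are worst-case statements. Special classes, such as linear models, can be certified exactly. The noise in Theorem 4.1 is not explicit and may depend on the size bound $s$, and its guarantee is the abstaining one of Definition 3.1. The hard distributions behind Proposition 4.3 use long words, so they do not lie in a fixed pixel range.

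## 6 Conclusion

Under standard assumptions, the search for an efficient general-purpose certified defense reduces to the choice of a noise distribution. We leave two questions open. Does Theorem 4.1 hold with $m=1$? For every norm, does the size bound in Eq. (1) affect the radius by only a constant factor?

## A Proof of Theorem 4.1

Let $M$ be the power of two with $s^{2m}/2<M\le s^{2m}$. To prove (a), suppose that every $q$ on $K+B$ has $\tau_s(q,B)<1/M$. We will contradict ETH.

### A.1 A Dictionary of Tests

**Lemma A.1.** *There are vectors $v_a\in B$ and circuits $g_a:G\to\{0,1\}$ of size $O(s)$, indexed by $a\in\mathbb F_M$, such that for every $e\in K+B$ the list*
$$L(e)=\{a:\ g_a(e)=1\ \text{ or }\ g_a(e+v_a)=0\}$$
*has fewer than $s$ elements.*

*Proof.* Consider the finite game in which one player picks $e\in K+B$ and the other picks a triple $(f,x,v)$ as in Eq. (1). The payoff is
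$$\mathbf 1[f(x+e)=1]+\mathbf 1[f(x+v+e)=0].$$
Its value is less than $1/M$. By the minimax theorem, there is a distribution on triples under which, for every $e$, the payoff is nonzero with probability less than $1/M$.

Draw $M$ independent triples $(f_a,x_a,v_a)$ and set $g_a(e)=f_a(x_a+e)$. For fixed $e$,
$$\Pr[|L(e)|\ge s]\le\binom MsM^{-s}\le\frac1{s!}<2^{-n}.$$
A union bound over $e$ finishes the proof. ∎

For $e\notin K+B$, truncate $L(e)$ to its first $s$ elements. A circuit can always truncate, so it need not test membership in $K+B$.

### A.2 Two Programs for One Classifier

Put $t=\lceil m/2\rceil$ and $\lambda=t\log_2M$. Identify $\sigma\in\{0,1\}^\lambda$ with a polynomial over $\mathbb F_M$ of degree less than $t$. Let $\sigma_1,\dots,\sigma_m$ be its values at $m$ fixed distinct points, and set
$$w(\sigma)=(v_{\sigma_1},\dots,v_{\sigma_m})\in B^m.$$
For $e\in G^m$, define
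$$\mathrm{Cand}(e)=\{\sigma:\ \sigma_j\in L(e_j)\text{ for at least }t\text{ indices }j\}.$$
Any $t$ values determine $\sigma$. So this set can be enumerated with $\binom mts^t\le(2s)^m\le M$ interpolations.

For $x\in G^m$, define a classifier on $G^m$ by letting $F_{x,\sigma}(z)=1$ exactly when
$$z-x-w(\sigma)\in K^m\quad\text{and}\quad g_{\sigma_j}(z_j-x_j)=1\text{ for at least }t\text{ indices }j.$$

Let $\varphi$ be a 3CNF formula on $\lambda$ variables together with $O(\lambda)$ affine equations over $\mathbb F_2$. Define two circuits with input $z\in G^m$.

- $P^0_{\varphi,x}$ searches $\mathrm{Cand}(z-x)$ for a solution $\sigma$ of $\varphi$. If it finds one, it outputs $F_{x,\sigma}(z)$. Otherwise it outputs $0$.
- $P^1_{\varphi,y}$ searches $\mathrm{Cand}(z-y)$ for a solution $\sigma$ of $\varphi$. If it finds one, it outputs $F_{y-w(\sigma),\sigma}(z)$. Otherwise it outputs $\mathbf 1[z-y\in K^m]$.

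Each circuit evaluates $O(mM)$ tests, checks at most $M$ candidates and makes $O(m)$ membership tests for $K$. For large $s$, both can be padded to size $\kappa=M^3$. Their descriptions are obtained by hardwiring $(\varphi,x)$ or $(\varphi,y)$ into a fixed circuit.

**Lemma A.2.** *If $\varphi$ has no solution, then $P^0_{\varphi,x}\equiv0$ and $P^1_{\varphi,y}$ is the indicator of $y+K^m$. If $\varphi$ has exactly one solution $\sigma$, and $y=x+w(\sigma)$, then both circuits compute $F_{x,\sigma}$.*

*Proof.* The first claim is immediate. For the second, both circuits are correct whenever they find $\sigma$. It remains to show that each finds $\sigma$ whenever its default output is wrong.

The default of $P^0$ is wrong when $F_{x,\sigma}(z)=1$. Then $z_j-x_j\in K+B$ for all $j$, and $g_{\sigma_j}(z_j-x_j)=1$ for at least $t$ indices. Hence $\sigma\in\mathrm{Cand}(z-x)$.

The default of $P^1$ is wrong only when $z-y\in K^m$ and $F_{x,\sigma}(z)=0$. Then at least $m-t+1\ge t$ indices satisfy
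$$g_{\sigma_j}\big((z_j-y_j)+v_{\sigma_j}\big)=g_{\sigma_j}(z_j-x_j)=0.$$
Since $z_j-y_j\in K\subseteq K+B$, we get $\sigma\in\mathrm{Cand}(z-y)$. ∎

### A.3 Deciding Satisfiability

Let $S=M^{O(1)}$ bound the size of the obfuscated circuits, with $S\ge s$. Let $D$ be a defense of size $S^k$ for base classifiers of size $S$. For uniform $x,y\in G^m$, put
$$p(\varphi)=\Pr[D(\mathcal O(P^0_{\varphi,x}),x)=0]+\Pr[D(\mathcal O(P^1_{\varphi,y}),y)=1].$$

If $\varphi$ has no solution, Lemma A.2 and completeness give $p(\varphi)\ge1.8$.

Suppose that $\varphi$ has exactly one solution $\sigma$. We may take $y=x+w(\sigma)$, which is uniform. For each $x$, the two circuits are then equivalent, and $D(\cdot,y)$ has size polynomial in $\kappa$. By iO, replacing $P^1_{\varphi,y}$ with $P^0_{\varphi,x}$ changes the second probability by at most $0.1$. For each fixed $x$ and each fixed obfuscated circuit, soundness bounds the resulting sum by $1.1$. Thus $p(\varphi)\le1.2$. For an extensional defense, the same bound holds with $\mathcal O$ the identity.

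One trial of the experiment has size $M^{c_1k}$, where $c_1$ depends only on $\mathcal O$. Repeating it distinguishes the two cases.

By Valiant and Vazirani (1986), adding a random system of $O(\lambda)$ affine equations to a satisfiable formula leaves exactly one solution with probability $\Omega(1/\lambda)$. An unsatisfiable formula stays unsatisfiable. There are $2^{O(\lambda^3)}$ formulas, so after $\mathrm{poly}(\lambda)$ repetitions we can fix coins that work for all of them. This gives a circuit for 3SAT on $\lambda$ variables of size at most $M^{c_1k+1}$.

ETH requires size $2^{\eta_0\lambda}\ge M^{\eta_0m/2}$. This is a contradiction if $C_0>2(c_1+1)/\eta_0$, which proves (a).

**Remark A.3.** The proof calls $D$ only at uniformly random points. If its guarantees fail on a fixed 1% of the points, the two bounds on $p(\varphi)$ move by at most $0.02$, and the theorem still holds. This accounts for inputs near overflow.

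### A.4 From Overlap to Noise Lists

The hypotheses persist when $s$ increases, so (a) holds for every $s'\ge s$. Draw $(s')^{2m+2}$ samples from the corresponding $q$. A fixed triple $(f,x,v)$ violates soundness of their vote with probability at most $e^{-(s')^2/2}$. There are $2^{O(s'\log s')}$ triples, so some list of this length is $s'$-sound for $B$.

Now let $H_1$ be $s$-sound for a set $B_1$, and let $H_2$ be $2s|H_1|$-sound for $B$. We claim that $H_1\times H_2$ is $s$-sound for $B_1\times B$.

Otherwise, some $f$ of size $s$ is $0$ on $x+H_1\times H_2$ and $1$ on $y+H_1\times H_2$, where $y-x\in B_1\times B$. Let
$$f'(z)=\bigvee_{h\in H_1}f(x_1+h,z).$$
Then $f'\equiv0$ on $x_2+H_2$. For $z\in y_2+H_2$, the classifier $f(\cdot,z)$ is $1$ on $y_1+H_1$. By soundness of $H_1$ it cannot vanish on $x_1+H_1$, so $f'(z)=1$. This contradicts soundness of $H_2$.

Applying the claim $m-1$ times proves (b). ∎

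## B Reductions Between Threat Models

**Lemma B.1.** *Let $(K,B)$ and $(K',B')$ be threat models on $G$ and $G'$. Suppose that circuits $\mathrm{Enc}:G'\to G$ and $\mathrm{Dec}:G\to G'$ of size at most $s$ satisfy, for all $x$,*
$$\mathrm{Dec}(\mathrm{Enc}(x)+K)\subseteq x+K',\qquad\mathrm{Enc}(x+B')\subseteq\mathrm{Enc}(x)+B.$$
*If $(K,B)$ has degree $k$ above $s$, and $s$ is large, then $(K',B')$ has degree $k+2$ above $s$. Extensionality is preserved.*

*Proof.* Use $D'(f,x)=D(f\circ\mathrm{Dec},\mathrm{Enc}(x))$. The first inclusion gives completeness and the second gives soundness. The size is $(2S)^k+O(S\log S)$. ∎

Let $W(\rho)$ denote the set of binary vectors of Hamming weight at most $\rho$.

**Lemma B.2.** *For every $k$ there are $\theta,C>0$ such that, for all large $s$ and all $1\le r\le\sqrt s$, the model $(W(\theta r),W(C\log s))$ on $\mathbb Z_2^r$ does not have degree $k$ above $s$.*

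*Proof.* Let $m=C_0(k+2)$ and $\theta=1/(64m)$. Let $\ell$ be the least odd integer that is at least $2m\log_2s+2$. Choose $C$ so that $C\log s\ge64m\ell$.

If $r\le C\log s$, then majority is robust with opposite labels at $0^r$ and $1^r$, whose difference lies in $W(C\log s)$. So no defense exists.

Otherwise put $r_0=\lfloor r/m\rfloor$, so that $\theta r\le r_0/32$ and $\ell\le r_0/32$. On $\mathbb Z_2^{r_0}$, let $K_0=W(r_0/32)$ and $B_0=W(\ell)$. Suppose the lemma fails. Padding with zeros and deleting coordinates shows, by Lemma B.1, that $(K_0^m,B_0^m)$ has degree $k+2$. Theorem 4.1 then gives $q$ on $W(r_0/16)$ with overlap at least $s^{-2m}$.

Pick a random set $I$ of $\ell$ coordinates. Let $f$ be majority on $I$ and let $v$ be the indicator of $I$. For each $e\in W(r_0/16)$, the events $f(e)=1$ and $f(e+v)=0$ coincide, and have probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. Averaging over $q$ gives $\tau_s(q,B_0)\le2^{1-\ell}<s^{-2m}$, a contradiction. ∎

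*Proof of Corollary 4.2.* Approximate evaluation of the norm gives an efficiently decidable set $K_0$ between the grid balls of radii $1$ and $2$ in one block. Let $B_0$ be the grid ball of radius $\varepsilon/m$ there. Then $K\subseteq K_0^m$ and $B_0^m\subseteq B$, so the given defense also works for $(K_0^m,B_0^m)$.

Apply Theorem 4.1(b) and Remark A.3. Vectors in $(K_0+B_0)^m$ have norm at most $3m$, and $B_0^m$ contains the grid ball of radius $\varepsilon/m$. ∎

*Proof of Proposition 4.3.* Fix a size bound $S\ge n$. Encode a pair $(f,x)$ as one input by adding $Q$ times the integer description of $f$ to the first word of $x$. Let $F$ recover the pair and output $f(x)$. This classifier has size $S^{O(1)}$. Unless $x$ is near overflow, perturbations from $K$ or $B$ leave the encoded $f$ unchanged. It therefore suffices to build a complete and sound certifier of size $S^{O(k)}$ for the single classifier $F$.

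Consider the game in which one player picks a sound circuit $C$ of the assumed size, and the other picks robust points $z_0,z_1$ of $F$ with labels $0,1$. By the hypothesis and the minimax theorem, there is a mixture of sound circuits whose output probabilities $p_0,p_1$ satisfy
$$p_0(z_0)+p_1(z_1)\ge1.2$$
for all such pairs. Let $\pi_c$ be the minimum of $p_c$ over robust points with label $c$. Then $\pi_0+\pi_1\ge1.2$.

By Hoeffding's inequality and a union bound, we can fix $S^{O(1)}$ circuits from the mixture, together with their coins, whose empirical frequencies $\hat p_c$ are within $0.02$ of $p_c$ at every input. Output $c$ if $\hat p_c(z)\ge\pi_c-0.02$, and abstain otherwise. At most one label qualifies, and the rule is complete.

Outputs $0$ at $z$ and $1$ at $z+v$, with $v\in B$, would give $p_0(z)+p_1(z+v)\ge1.12$. But a mixture of sound circuits has this sum at most $1.1$. ∎

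## C Proof of Theorem 5.1

### C.1 Upper Bounds

Let $\varepsilon$ be efficiently certifiable with degree $k$, and let $s$ be a large enough polynomial in $d$.

**The case $p\le2$.** Take $\theta,C$ from Lemma B.2 for degree $k+2$. Let $\delta$ be $2(\theta d)^{-1/p}$, rounded up to the grid. Put $\mathrm{Enc}(x)=\delta x$ on $\{0,1\}^d$, and let $\mathrm{Dec}$ threshold each coordinate at $\delta/2$.

A perturbation of norm at most $1$ changes at most $(2/\delta)^p\le\theta d$ decoded bits. Changing $C\log s$ bits moves the encoding by at most $\delta(C\log s)^{1/p}$. Lemmas B.1 and B.2 force $\varepsilon<\delta(C\log s)^{1/p}=O(\varepsilon_p)$.

**The case $p\ge2$.** We may assume $1/d\le\varepsilon\le1$. Let $m=C_0(k+2)$ and $d_0=\lfloor d/m\rfloor$. In dimension $d_0$, let $K_0$ consist of the grid points with $\|z\|_2^2\le\lceil d_0^{1-2/p}\rceil$. It contains the grid points of the unit $\ell_p$ ball. Let $B_0$ be the grid $\ell_p$ ball of radius $\varepsilon/m$.

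By padding and Lemma B.1, $(K_0^m,B_0^m)$ has degree $k+2$ away from overflow. Theorem 4.1 gives a distribution with overlap at least $s^{-2m}$, supported on vectors with $\|e\|_2\le3d_0^{1/2-1/p}$.

Let $\delta$ be $(\varepsilon/m)d_0^{-1/p}$, rounded down to the grid. For random $\xi\in\{\pm1\}^{d_0}$, take
$$v=\delta\xi\in B_0,\qquad f(z)=\mathbf 1[\langle z,\xi\rangle>\delta d_0/2].$$
For each $e$ in the support, Hoeffding's inequality bounds the probability of each of $f(e)=1$ and $f(e+v)=0$ by
$$\exp\big(-\delta^2d_0^2/(8\|e\|_2^2)\big)\le\exp(-c\varepsilon^2d_0/m^2).$$
Hence $s^{-2m}\le2\exp(-c\varepsilon^2d_0/m^2)$, and $\varepsilon=O(\sqrt{\log d/d})$.

### C.2 Smoothing Distributions

Write $q_v$ for the shift of $q$ by $v$.

**Lemma C.1.** *Let $q$ be an efficiently samplable density that gives mass at least $1-\eta/100$ to $\frac12\mathcal K$. Suppose that*
$$\mathrm{KL}(q_v\,\|\,q)\le\tfrac14\ln(1/\eta)-\ln2\quad\text{for all }v\in\varepsilon\mathcal B.$$
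*Then a unanimous vote of $\lceil3/\eta\rceil$ fresh samples is a defense, and it certifies the smoothed classifier at radius $\varepsilon$.*

*Proof.* Round the samples to the grid. Rounding commutes with grid shifts and cannot increase KL. All samples lie in $K$ with probability at least $0.96$, which gives completeness.

For every set $U$, data processing gives $\mathrm{KL}(q_v\|q)\ge q_v(U)\ln(1/q(U))-\ln2$. So a label with probability at least $1-\eta$ at $x$ has probability at least $3/4$ throughout $x+B$. Any other label wins unanimously with probability at most $e^{-3}$. The slack in these constants absorbs finite-precision sampling errors. ∎

Take $\eta=1/d$, so that a divergence of $\frac18\ln d$ is allowed for large $d$.

**The case $p\le2$.** Let $q(z)\propto\exp(-\|z/a\|_p^p)$ with $a=\frac12(2d)^{-1/p}$. Then $\|z/a\|_p^p$ has the $\mathrm{Gamma}(d/p)$ distribution, and exceeds $2d$ with probability $e^{-\Omega(d)}$. Symmetry and the inequality
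$$\tfrac12\big(|z+v|^p+|z-v|^p\big)\le(z^2+v^2)^{p/2}\le|z|^p+|v|^p$$
give $\mathrm{KL}(q_v\|q)\le\|v/a\|_p^p$.

**The case $2<p<\infty$.** Use the Gaussian with standard deviation $a=c_pd^{-1/p}$. For small $c_p$, Gaussian concentration shows that it leaves $\frac12\mathcal K$ with probability $\exp(-\Omega(d^{2/p}))$. Its divergence is $\|v\|_2^2/(2a^2)\le d\|v\|_p^2/(2c_p^2)$.

**The case $p=\infty$.** Let $\delta=c\sqrt{\log d/d}$ for a small $c$. Give each coordinate the density proportional to $g^2$, where
$$g(z)=\begin{cases}\delta+1-|z|,&|z|\le1,\\ \delta e^{-(|z|-1)/\delta},&|z|>1.\end{cases}$$
The function $\ln g$ is $1/\delta$-Lipschitz, $\int g^2\ge2/3$, and $\int(g')^2\le3$. For a shift $|v|\le\delta$ in one coordinate, therefore,
$$\mathrm{KL}\le\chi^2\le(1+e)^2\,\frac{\int(g(z-v)-g(z))^2\,dz}{\int g^2}\le63v^2.$$
Divergences add over coordinates, and the product noise leaves $[-2,2]^d$ with probability $O(de^{-2/\delta})$. Scale it by $1/4$.

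In each case Lemma C.1 gives radius $\Omega(\varepsilon_p)$. ∎

## D Proof of Theorem 5.2

For the positive result, take an optimal $T$ in Eq. (2), scaled so that $\mathbb E\|TZ\|_{\mathcal K}=\eta/200$ with $\eta=2^{-8}$. Markov's inequality gives the mass condition of Lemma C.1 for the noise $TZ$. The divergence is $\|T^{-1}v\|_2^2/2=O(\Gamma^2\varepsilon^2)$, so the lemma applies with $\varepsilon=\Omega(1/\Gamma)$.

For the converse, we find a Hamming cube inside the given pair. We use two classical facts.

**Fact D.1** (Reverse Urysohn inequality; Figiel, Tomczak-Jaegermann and Pisier; see Artstein-Avidan et al., 2015, Ch. 6). *If a norm $N$ on $\mathbb R^h$ has dual unit ball $P$, and $Z'$ is standard Gaussian in $\mathbb R^h$, then some $R\in SL_h$ satisfies*
$$\mathbb EN(RZ')\le Ch\log(2h)\,\mathrm{Vol}(P)^{1/h}.$$

**Fact D.2** (Natarajan; see Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). *Let $A\subseteq[J]^h$. Let $r$ be the largest size of a set $I$ of coordinates such that the projection of $A$ to $I$ contains a product of two-element sets. Then $|A|\le(hJ^2)^r$.*

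**Lemma D.3.** *For $d\ge2$, there are $1\le r\le d$ and $u_1,\dots,u_r\in\mathcal B$ such that, for all $a\in\mathbb R^r$,*
$$\Big\|\sum_ia_iu_i\Big\|_{\mathcal K}\ge\Gamma'\,\frac{\|a\|_1}r,\qquad\Gamma'=\frac{c\,\Gamma}{\log^{7/2}d}.$$

*Proof.* Change coordinates so that $T=I$ is optimal in Eq. (2), with $\max_{\mathcal B}\|v\|_2=1$ and $\mathbb E\|Z\|_{\mathcal K}=\Gamma$.

**First-order conditions.** Let $y(z)$ be the gradient of $\|\cdot\|_{\mathcal K}$. It exists almost everywhere and lies in the dual unit ball. Put $A=\mathbb E[Z\,y(Z)^\top]$.

For any matrix $X$, the derivative of $\mathbb E\|(I+tX)Z\|_{\mathcal K}$ at $t=0$ is $\operatorname{tr}(XA)$. By rotation invariance it vanishes for antisymmetric $X$, so $A$ is symmetric.

Let $\mathcal C=\{u\in\mathcal B:\|u\|_2=1\}$. The right derivative of $\max_{\mathcal B}\|(I+tX)^{-1}v\|_2$ at $0$ is $-\min_{\mathcal C}u^\top Xu$. Optimality therefore gives
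$$\operatorname{tr}(XA)/\Gamma\ge\min_{u\in\mathcal C}u^\top Xu\quad\text{for all symmetric }X.$$
By separation, $\Sigma:=A/\Gamma$ equals $\mathbb E_{u\sim\mu}uu^\top$ for some distribution $\mu$ on $\mathcal C$.

**Choosing vectors.** We have $\operatorname{tr}\Sigma=1$. So for some $h$, the $h$-th largest eigenvalue of $\Sigma$ is at least $1/(h\Lambda)$, where $\Lambda=1+\ln d$. Let $U$ have $h$ independent columns $u_i\sim\mu$. By Cauchy–Binet,
$$\mathbb E\det(U^\top\Sigma^2U)=h!\,e_h(\Sigma^3)\ge h!\,(h\Lambda)^{-3h},$$
where $e_h$ is the $h$-th elementary symmetric function of the eigenvalues. Fix $U$ with
$$\Delta:=\det(U^\top\Sigma^2U)^{1/(2h)}\ge\frac1{\sqrt e\,h\Lambda^{3/2}}.$$

**A volume bound.** Let $N(a)=\|Ua\|_{\mathcal K}$, with dual unit ball $P$. Take $R\in SL_h$ and an $h\times d$ matrix $O$ with orthonormal rows. Since $OZ$ is standard Gaussian,
$$\mathbb EN(RZ')\ge\mathbb E\langle y(Z),UROZ\rangle=\Gamma\operatorname{tr}(O\Sigma UR).$$
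Choose $O$ from the polar decomposition of $\Sigma UR$. The trace is then the sum of its singular values, which is at least $h\Delta$ by the AM–GM inequality. Fact D.1 yields
$$\mathrm{Vol}(P)^{1/h}\ge2\beta,\qquad\beta:=\frac{c'\,\Gamma}{h\log^{5/2}d}.$$

**Extracting a cube.** By averaging, some translate of $\beta\mathbb Z^h$ has at least $2^h$ points in $P$. Jensen's inequality gives $\|u_i\|_{\mathcal K}\le\sqrt{\pi/2}\,\Gamma$, so $P\subseteq[-2\Gamma,2\Gamma]^h$. Each coordinate of these points thus takes $O(d^2)$ values.

Fact D.2 supplies a nonempty set $I$ of $r=\Omega(h/\log d)$ coordinates on which the points realize a product of two-element sets. The two elements in each coordinate differ by at least $\beta$. So for $a$ supported on $I$, there are $y,y'\in P$ with $a_i(y_i-y_i')\ge\beta|a_i|$ for all $i\in I$. Hence
$$2N(a)\ge\langle a,y-y'\rangle\ge\beta\|a\|_1.$$
Since $\beta r=\Omega(\Gamma/\log^{7/2}d)$, the vectors $(u_i)_{i\in I}$ prove the lemma. ∎

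Now let $\varepsilon$ be efficiently certifiable with degree $k$. Take $\theta,C$ from Lemma B.2 for degree $k+2$, and put $\delta=8/(\theta\Gamma')$. Round the vectors $\delta u_i$ to the grid and use them as the columns of a matrix $V$. The grid is fine enough that each column has $\mathcal B$-norm at most $2\delta$ and
$$\|Va\|_{\mathcal K}\ge\frac{7\|a\|_1}{\theta r}.$$

Set $\mathrm{Enc}(x)=Vx$ on $\{0,1\}^r$. These points are far from overflow. Let $\mathrm{Dec}(z)$ minimize $\|z-Va\|_{\mathcal K}$ over $a\in[0,1]^r$ to additive error $1$, and round $a$ to $\{0,1\}^r$. By the ellipsoid method (Grötschel et al., 1988), both maps have size at most $s$ for a large enough polynomial $s$.

If $\|z-Vx\|_{\mathcal K}\le1$, then $\|V(a-x)\|_{\mathcal K}\le3$, so $\|a-x\|_1\le3\theta r/7$. Rounding therefore gets at most $\theta r$ bits wrong. Changing $C\log s$ bits of $x$ moves $Vx$ by at most $2\delta C\log s$ in the $\mathcal B$-norm. Lemmas B.1 and B.2 force
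$$\varepsilon<2\delta C\log s=O(\log^{9/2}d/\Gamma).\qquad∎$$
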